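Claude

*Autonomous unpublished manuscript*

UDC 519.856

# Non-accumulation of the error of dual mirror descent in mixed models of flow distribution in transportation networks

**Abstract**

We study composite mirror descent for the dual problem of a mixed traffic model, in which Beckmann edges coexist with edges of hard capacity. The usual analysis charges an error to every iteration. We show that these errors do not add up. For arbitrary steps not exceeding $\gamma$ and any choice of shortest paths, the iterates stay forever within $C\gamma$ of the continuous-time trajectory. The constant $C$ depends only on the number $m$ of edges and on a bound for the total demand and the capacities. Its growth in $m$ is at most $2^{O(m\log m)}$ and, in the worst case, at least $2^{\Omega(m)}$.

As a consequence, on every fixed feasible network with BPR costs, steps $a/(k+1)$ with large enough $a$ and averaging over the second half of the run give accuracy $\varepsilon$ in $O(\varepsilon^{-1})$ iterations instead of $O(\varepsilon^{-2})$. For the potential of the pure Beckmann model, $O(\varepsilon^{-1/2})$ iterations suffice. Neither uniqueness nor strict complementarity is assumed. We also find the worst-case order of the error for a constant step, and answer a question of Gasnikov, Gasnikova and Nesterov about an adaptive step rule.

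## 1. Introduction

A mixed model combines the Beckmann model with the stable dynamics model of Nesterov and de Palma [2]. Gasnikov, Gasnikova and Nesterov [1] find its equilibrium by applying composite mirror descent to the dual problem and averaging the shortest-path flows. Their estimate of $O(\varepsilon^{-2})$ iterations comes from the sum $\sum_k\gamma_k^2M_k^2$, where $\gamma_k$ is the step and $M_k$ is the norm of the subgradient. Lower oracle bounds show that such a sum is unavoidable when the dimension may grow with the number of iterations.

This paper asks whether the error really accumulates when the network is fixed. Theorem 1 shows that it does not. For feasible networks with BPR costs this leads to the following numbers of iterations for accuracy $\varepsilon$ in the potential and in the capacity constraints. The hidden constants depend on the network.

| Model | Suitable constant step, whole run averaged | Steps $a/(k+1)$ with large $a$, second half averaged |
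|---|---|---|
| Beckmann | $O(\varepsilon^{-3/2})$, and this is attained | $O(\varepsilon^{-1/2})$ |
| Stable dynamics | $O(\varepsilon^{-1})$ | $O(\varepsilon^{-1})$ |
| Mixed | $O(\varepsilon^{-(2+\nu)/(1+\nu)})$ | $O(\varepsilon^{-1})$ |

Here $\nu=1$, except in a degenerate case described in Section 4, where $\nu$ is the BPR parameter $\mu$.

The order $\varepsilon^{-2}$ also appears in later work on the stable dynamics model [3] and in the general theory of dual subgradient methods [4]. Faster rates on a fixed problem are known under extra assumptions. In [5] the dual solution is unique and the initial iterations are discarded. This gives $O(\varepsilon^{-1})$ for a sharp dual minimum, and $O(\varepsilon^{-3/2})$ for quadratic growth, which is what Beckmann edges produce. The active-manifold analysis of subgradient methods [6] and the $O(N^{-2})$ rate for the Frank–Wolfe method with prescribed steps [7] require strict complementarity. More elaborate methods, built on linearly convergent Frank–Wolfe variants, can be faster on a fixed polytope [8]. Our subject is the method of [1] itself.

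The result closest to Theorem 1 is due to Sharifnassab, Tsitsiklis and Golestani [9]. They prove that the subgradient flow of a polyhedral function has bounded sensitivity to cumulative perturbations, which essentially covers pure stable dynamics. For general convex functions this property fails [10]. Adding Beckmann edges to [9] by Gronwall's inequality gives a bound that grows exponentially in time. It also needs Lipschitz inverse cost functions, which excludes the standard BPR costs. Our bound depends neither on time nor on the cost functions.

The paper is organized as follows. Section 2 describes the model and the method. Section 3 proves that the error does not accumulate. Section 4 derives the rates for the recovered flows. Section 5 gives lower bounds and treats the adaptive steps $\gamma_k=\varepsilon/M_k^2$, which were proposed in [1] but not justified there in the presence of Beckmann edges. Section 6 contains concluding remarks.

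## 2. Description of the mixed model and of the dual method

Let $\Gamma=(V,E)$ be a directed graph with $m$ edges; parallel edges are allowed. Each origin–destination pair $w\in W$ has distinct endpoints, a demand $d_w>0$ and a nonempty set $P_w$ of simple paths. We identify paths with vectors in $\{0,1\}^E$. The set of flows is $Q=\sum_w d_w\operatorname{conv}P_w$. All norms are Euclidean.

Every edge has a free-flow time $\bar t_e>0$. An edge $e\in E'\subseteq E$ has a capacity $\bar f_e>0$, and we put $\sigma_e(f_e)=\bar t_ef_e$. A Beckmann edge $e\notin E'$ has a continuous, strictly increasing, unbounded cost $\tau_e$ with $\tau_e(0)=\bar t_e$, and we put $\sigma_e(f_e)=\int_0^{f_e}\tau_e$. Equilibrium flows solve

$$\Psi(f)=\sum_{e\in E}\sigma_e(f_e)\to\min,\qquad f\in Q,\quad f_e\le\bar f_e\ \ (e\in E').\tag{1}$$

The dual problem is

$$\Upsilon(t)=F(t)+h(t)\to\min,\qquad F(t)=-\sum_w d_w\min_{p\in P_w}\langle p,t\rangle,\qquad h(t)=\sum_e h_e(t_e).\tag{2}$$

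Here $h_e(t_e)=+\infty$ for $t_e<\bar t_e$. Otherwise $h_e(t_e)=\bar f_e(t_e-\bar t_e)$ on $E'$, and $h_e(t_e)=\int_{\bar t_e}^{t_e}\tau_e^{-1}$ on Beckmann edges.

Suppose that (1) is feasible, and fix a solution $f^*$. Since the constraints are linear, the solution set $T^*$ of (2) is nonempty and $\Upsilon_*=-\Psi_*$. A vector $t^*\ge\bar t$ belongs to $T^*$ exactly when

$$\langle t^*,f^*\rangle=-F(t^*),\qquad t_e^*=\tau_e(f_e^*)\ \ (e\notin E'),\qquad (t_e^*-\bar t_e)(\bar f_e-f_e^*)=0\ \ (e\in E').$$

At iteration $k$ the method of [1] chooses arbitrary $t^k$-shortest paths $p_w^k$, puts $f^k=\sum_wd_wp_w^k$, and computes

$$t^{k+1}=\arg\min_t\Big\{\gamma_k\big(h(t)-\langle f^k,t\rangle\big)+\tfrac12\|t-t^k\|^2\Big\}.\tag{3}$$

Equivalently,

$$t^{k+1}=t^k+\gamma_k(f^k-u^k),\qquad u^k\in\partial h(t^{k+1}).$$

Unless stated otherwise, $t^0=\bar t$. Put

$$\bar d=\max\Big\{\sum_wd_w,\ \max_{e\in E'}\bar f_e\Big\},\qquad M=\bar d\sqrt m,\qquad \mathcal T=\{t\ge\bar t:\ t_e\le\tau_e(\bar d)\text{ for }e\notin E'\}.$$

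Let $t^k\in\mathcal T$. On a Beckmann edge, $u_e^k$ is the root of $\tau_e(u)+\gamma_ku=t_e^k+\gamma_kf_e^k$. This root lies in $[0,\bar d]$, and $t_e^{k+1}=\tau_e(u_e^k)$. On $E'$ we have $t_e^{k+1}=\max\{\bar t_e,\ t_e^k+\gamma_k(f_e^k-\bar f_e)\}$. Hence $0\le u_e^k\le\bar f_e$, and $u_e^k=\bar f_e$ whenever $t_e^{k+1}>\bar t_e$. Thus the iterates stay in $\mathcal T$, and $\|f^k-u^k\|\le M$.

Let $S_N=\sum_{k<N}\gamma_k$. Flows are recovered by averaging:

$$\hat f^{K,N}=\frac1{S_N-S_K}\sum_{k=K}^{N-1}\gamma_kf^k .$$

The averages $\hat u^{K,N}$ and $\hat t^{K,N}$ are defined in the same way. The choice $K=0$ is the second recovery method of [1]. Write $\operatorname{exc}(f)=\big(\sum_{e\in E'}(f_e-\bar f_e)_+^2\big)^{1/2}$ for the excess over capacities. Summing the steps gives

$$\hat f^{K,N}=\hat u^{K,N}+\frac{t^N-t^K}{S_N-S_K},\qquad \operatorname{exc}(\hat f^{K,N})\le\frac{\|t^N-t^K\|}{S_N-S_K}.\tag{4}$$

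The continuous-time counterpart of (3) is

$$\dot y(s)\in-\partial\Upsilon(y(s))\ \text{ for almost all }s\ge0,\qquad y(0)=t^0\in\mathcal T.\tag{5}$$

Since $\Upsilon$ is closed and convex and $\partial\Upsilon(t^0)\ne\emptyset$, this inclusion has a unique Lipschitz solution [14, Theorem 3.1]. The solution stays in $\mathcal T$, because $y_e>\tau_e(\bar d)$ forces $\dot y_e<0$. By monotonicity of $\partial\Upsilon$, its distance to any point of $T^*$ is nonincreasing.

## 3. Deviation of the method from the continuous trajectory

The next lemma is a quantitative, continuous-time form of the perceptron cycling theorem [11]. The idea of a Lyapunov function that is flattened along the intersections of given hyperplanes comes from the theory of polyhedral Skorokhod and play operators [12, 13]. We choose its weights through volumes, which gives an explicit constant.

Let $A$ be a finite set of nonzero vectors in $\mathbb R^m$. For a linearly independent set $B\subseteq A$, let $\operatorname{vol}B$ be the square root of its Gram determinant. Put

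$$\chi_B=\frac{2^{|B|}\prod_{a\in B}\|a\|}{\operatorname{vol}B},\qquad\chi_\emptyset=1,\qquad\chi(A)=\max_B\chi_B .$$

**Lemma 1.** *Let $r>0$ and let $z(s)$ be a locally Lipschitz curve. Suppose that for almost all $s$ the vector $-\dot z(s)$ is a nonnegative combination of vectors $a\in A$ satisfying*

$$\langle a,z(s)\rangle\ge-r\|a\|.\tag{6}$$

*Then $\|z(s)\|^2\le\|z(0)\|^2+\chi(A)^2r^2$ for all $s$.*

**Proof.** Let $\Pi_B$ be the orthogonal projection onto $B^\perp$. Put

$$\Lambda(z)=\max_B\big\{\|\Pi_Bz\|^2+\chi_B^2r^2\big\}.$$

Then $\|z\|^2\le\Lambda(z)\le\|z\|^2+\chi(A)^2r^2$. It suffices to show that the locally Lipschitz function $\Lambda(z(s))$ is nonincreasing.

Fix $s>0$ at which the hypothesis holds and both $z$ and $\Lambda\circ z$ are differentiable. Let $B$ attain the maximum at $z=z(s)$, and put $v=\Pi_Bz$, $\rho=\chi_Br$. The function $\Lambda(z(\cdot))-\|\Pi_Bz(\cdot)\|^2$ has a minimum at $s$. Therefore the derivative of $\Lambda\circ z$ at $s$ equals $2\langle v,\dot z\rangle$. It remains to check that $\langle a,v\rangle\ge0$ for every $a\in A$ satisfying (6).

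If $a\in\operatorname{span}B$, then $\langle a,v\rangle=0$. Otherwise put $\theta=\|\Pi_Ba\|/\|a\|\in(0,1]$. We have

$$\chi_{B\cup\{a\}}=\frac{2\chi_B}{\theta},\qquad\|\Pi_{B\cup\{a\}}z\|^2=\|v\|^2-\frac{\langle a,v\rangle^2}{\theta^2\|a\|^2}.$$

Comparing $B$ with $B\cup\{a\}$ in the maximum gives

$$\langle a,v\rangle^2\ge(4-\theta^2)\rho^2\|a\|^2\ge3\rho^2\|a\|^2 .$$

Comparing $B$ with $\emptyset$ gives $\|z-v\|^2+r^2\le\rho^2$. By (6),

$$\langle a,v\rangle\ge-(r+\|z-v\|)\|a\|\ge-\sqrt2\,\rho\|a\|.$$

These two inequalities force $\langle a,v\rangle>0$. □

From now on $\chi=(2\sqrt m)^m$. The main theorem also allows the shortest paths to be out of date.

**Theorem 1.** *Let $t^0\in\mathcal T$ and $0<\gamma_k\le\gamma$. Let each $p_w^k$ be a shortest path for the costs $t^j$, where $j=j(k,w)\ge0$ and $k-\Delta\le j\le k$. Then for all $k$*

$$\|t^k-y(S_k)\|\le(\Delta+1)\chi M\gamma .\tag{7}$$

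**Proof.** Take $A=\{0,\pm1\}^E\setminus\{0\}$. The Gram determinant of an independent subset is a positive integer, and $\|a\|\le\sqrt m$. Hence $\chi(A)\le\chi$.

Let $t(s)$ be the piecewise linear curve with $t(S_k)=t^k$. Put $z(s)=t(s)-y(s)$ and $r=(\Delta+1)M\gamma$. For $s\in(S_k,S_{k+1})$ we have

$$\|t(s)-t^j\|\le r,\qquad k-\Delta\le j\le k+1.$$

For almost all such $s$ we can write $\dot y=f-u$, where $-f\in\partial F(y)$ and $u\in\partial h(y)$. Then

$$-\dot z=(f-f^k)+(u^k-u).$$

The vector $f-f^k$ is a nonnegative combination of vectors $a=p-p_w^k\in A\cup\{0\}$, where $p\in P_w$ is $y$-shortest. For each of them $\langle a,y\rangle\le0\le\langle a,t^j\rangle$ with $j=j(k,w)$. Therefore

$$\langle a,z\rangle=\langle a,t^j-y\rangle+\langle a,t(s)-t^j\rangle\ge-r\|a\|.$$

The vector $u^k-u$ is a nonnegative combination of the signed coordinate vectors $a=\operatorname{sign}(u_e^k-u_e)\mathbf 1_e$. Monotonicity of $\partial h_e$ gives $\langle a,t^{k+1}-y\rangle\ge0$, and (6) follows in the same way.

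Since $z(0)=0$, Lemma 1 gives (7). □

**Remark 1.** The usual argument uses only the monotonicity of the whole operators $\partial F$ and $\partial h$. For $\Delta=0$ it gives a deviation of order $M\gamma\sqrt k$. The proof above uses monotonicity separately for each pair of paths and each edge. The directions that arise belong to a finite set, whatever the cost functions are.

For the rest of Sections 3–5 we assume that $\Delta=0$, that (1) is feasible, and that the Beckmann edges have BPR costs

$$\tau_e(f_e)=\bar t_e+\rho_ef_e^{1/\mu},\qquad\rho_e>0,\quad0<\mu\le1 .$$

Let $L>0$ be a common Lipschitz constant of these functions on $[0,\bar d]$, and put $\delta(t)=\operatorname{dist}(t,T^*)$. The letter $C$ denotes constants that depend on the network and may change from line to line.

**Lemma 2.** *There is $c>0$ such that every solution of (5) satisfies*

$$\frac{d}{ds}\delta(y)\le-c\min\{1,\delta(y)\}\ \text{ a.e.},\qquad\|y(s')-y(s)\|\le2\delta(y(s))\ \text{ for }s'\ge s.$$

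*If $E'=\emptyset$, one can take $c=1/(2L)$.*

**Proof.** For $t\in\mathcal T$ put $G=\Upsilon(t)-\Upsilon_*=\Upsilon(t)+\Psi(f^*)$. Then

$$G=\underbrace{\big(F(t)+\langle f^*,t\rangle\big)+\sum_{e\in E'}(\bar f_e-f_e^*)(t_e-\bar t_e)}_{\Phi(t)}+\sum_{e\notin E'}\int_{t_e^*}^{t_e}\big(\tau_e^{-1}(x)-f_e^*\big)\,dx.\tag{8}$$

All terms are nonnegative, and each integral is at least $(t_e-t_e^*)^2/(2L)$. The function $\Phi$ is a maximum of finitely many affine functions, and

$$T^*=\{t\ge\bar t:\ \Phi(t)\le0,\ t_e=t_e^*\text{ for }e\notin E'\}.$$

By Hoffman's theorem [15], the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities. Thus $\delta(t)\le C(G+\sqrt{2LG})$, and so $G\ge c\min\{\delta,\delta^2\}$ for some $c>0$. If $E'=\emptyset$, then (8) directly gives $G\ge\delta^2/(2L)$.

Let $\pi$ be the projection onto $T^*$. By convexity,

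$$\frac d{ds}\delta(y)^2=2\langle y-\pi y,\dot y\rangle\le-2G,$$

which proves the first inequality. The second follows from $\|y(s')-\pi y(s)\|\le\delta(y(s))$. □

**Corollary 1.** *There is a point $t^\infty\in T^*$, independent of the steps and of the choice of shortest paths, such that for $0<\gamma_k\le\gamma$*

$$\|t^k-t^\infty\|\le Ce^{-cS_k}+\chi M\gamma.\tag{9}$$

**Proof.** By Lemma 2, the solution of (5) with $y(0)=\bar t$ converges to some $t^\infty\in T^*$, and $\|y(s)-t^\infty\|\le Ce^{-cs}$. Apply (7). □

## 4. Accuracy of the recovered solution of the primal problem

The equilibrium flow on a Beckmann edge is unique. Call the network *degenerate* if $E'\neq\emptyset$ and some Beckmann edge with $f_e^*=0$ lies on a shortest path for some $t\in T^*$. Put $\nu=\mu$ for degenerate networks and $\nu=1$ for all others.

For $f\in Q$ and $t^*\in T^*$, the optimality conditions give

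$$\Psi(f)-\Psi_*=\langle t^*,f-f^*\rangle+\sum_{e\in E'}(t_e^*-\bar t_e)(\bar f_e-f_e)+\sum_{e\notin E'}\beta_e(f_e),\tag{10}$$

where $\beta_e(f_e)=\int_{f_e^*}^{f_e}(\tau_e-t_e^*)$. We have $0\le\beta_e(f_e)\le\frac L2(f_e-f_e^*)^2$. The first term of (10) is nonnegative, so

$$\Psi(f)-\Psi_*\ge-C\operatorname{exc}(f).\tag{11}$$

**Lemma 3.** *For each $t^*\in T^*$ there are $\eta,C>0$ with the following property. Let $\|t^k-t^*\|\le\eta$ for $K\le k\le N$. Put*

$$\hat f=\hat f^{K,N},\qquad b=\frac{\|t^N-t^K\|}{S_N-S_K},\qquad\lambda=\frac1{S_N-S_K}\sum_{k=K}^{N-1}\gamma_k\|t^{k+1}-t^*\|.$$

*Then*

$$|\Psi(\hat f)-\Psi_*|\le C(b+\lambda^{1+\nu}).\tag{12}$$

*If $E'=E$, the term with $\lambda$ can be omitted. If $E'=\emptyset$, then*

$$\|\hat f-f^*\|\le C(b+\lambda),\qquad0\le\Psi(\hat f)-\Psi_*\le C(b+\lambda)^2.\tag{13}$$

**Proof.** Choose $\eta$ so small that, for $\|t-t^*\|\le\eta$, every $t$-shortest path is $t^*$-shortest, and $t_e>\bar t_e$ whenever $t_e^*>\bar t_e$. Then the first term of (10) vanishes at $\hat f$. If $e\in E'$ and $t_e^*>\bar t_e$, then $u_e^k=\bar f_e$ for $K\le k<N$. By (4), the second term of (10) is at most $Cb$ in absolute value. This settles the case $E'=E$.

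On a Beckmann edge, $u_e^k=((t_e^{k+1}-\bar t_e)/\rho_e)^\mu$. If $f_e^*>0$, concavity of this function gives $|u_e^k-f_e^*|\le C|t_e^{k+1}-t_e^*|$. By (4),

$$|\hat f_e-f_e^*|\le b+C\lambda.\tag{14}$$

Since $b\le M$, it follows that $\beta_e(\hat f_e)\le C(b+\lambda^2)$.

If $f_e^*=0$, Jensen's inequality gives $\hat f_e\le b+C\lambda^\mu$. Here $\beta_e(\hat f_e)$ is proportional to $\hat f_e^{1+1/\mu}$, so it is at most $C(b+\lambda^{1+\mu})$. If in addition $e$ lies on no $t^*$-shortest path, then $\hat f_e=0$. Since $\lambda\le\eta$, this proves (12) for $E'\ne\emptyset$.

Let $E'=\emptyset$. The equality $\langle t^*,\hat f-f^*\rangle=0$ reads

$$\sum_{e:\,f_e^*=0}t_e^*\hat f_e=-\sum_{e:\,f_e^*>0}t_e^*(\hat f_e-f_e^*).$$

All $t_e^*$ are positive, so (14) also bounds the flows on the left by $C(b+\lambda)$. This gives the first inequality of (13). The second follows from (10), and it implies (12). □

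**Theorem 2.** *There are $\gamma_\circ,C>0$, depending only on the network, such that for any steps $0<\gamma_k\le\gamma\le\gamma_\circ$ and all $N\ge1$*

$$\operatorname{exc}(\hat f^{0,N})\le\frac C{S_N},\qquad|\Psi(\hat f^{0,N})-\Psi_*|\le C\Big(\frac1{S_N}+\gamma^{1+\nu}\Big).\tag{15}$$

*If $E'=E$, the term $\gamma^{1+\nu}$ can be omitted.*

**Proof.** Take $\eta$ from Lemma 3 for $t^*=t^\infty$, and put $\gamma_\circ=\min\{1,\eta/(2\chi M)\}$. By (9) the iterates are uniformly bounded. So (4) gives the bound on the excess, and (11) gives the lower bound on $\Psi$.

By (9) there is $\bar s$, depending only on the network, such that $\|t^k-t^\infty\|\le\eta$ whenever $S_k\ge\bar s$. If $S_N\le\bar s+1$, the upper bound holds because $\Psi$ is bounded on $Q$. Otherwise let $K$ be the first index with $S_K\ge\bar s$. Then $S_K\le\bar s+1$ and $K<N$. Put $S=S_N-S_K$. In Lemma 3 we have $b\le2\eta/S$, $\lambda\le\eta$ and

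$$\lambda\le\frac CS\sum_k\gamma_ke^{-cS_{k+1}}+\chi M\gamma\le\frac C{cS}+\chi M\gamma .$$

Hence $\Psi(\hat f^{K,N})-\Psi_*\le C(1/S+\gamma^{1+\nu})$, without the last term if $E'=E$. By convexity,

$$\Psi(\hat f^{0,N})-\Psi_*\le C\frac{S_K}{S_N}+\frac S{S_N}\big(\Psi(\hat f^{K,N})-\Psi_*\big),$$

and (15) follows. □

A constant step of order $\varepsilon^{1/(1+\nu)}$ now gives the constant-step entries of the table. In the stable dynamics model the step need not depend on $\varepsilon$ at all.

**Theorem 3.** *Let $\gamma_k$ decrease to zero. Let $(k+1)\gamma_k$ be nondecreasing, with a finite or infinite limit greater than $6/c$. Then in any run of the method $t^k$ converges to some $t^*\in T^*$, and as $N\to\infty$*

$$\|t^N-t^*\|=O(\gamma_N),\qquad\Upsilon(t^N)-\Upsilon_*=O(\gamma_N),$$

$$\operatorname{exc}(\hat f^{N,2N})=O(1/N),\qquad|\Psi(\hat f^{N,2N})-\Psi_*|=O(1/N+\gamma_N^{1+\nu}).$$

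*If $E'=\emptyset$, then moreover*

$$\|\hat f^{N,2N}-f^*\|=O(\gamma_N),\qquad\Psi(\hat f^{N,2N})-\Psi_*=O(\gamma_N^2).$$

**Proof.** The assumptions give $\gamma_K\le2\gamma_{2K}$. For large $K$ they also give $S_{2K}-S_K\ge K\gamma_{2K-1}\ge3/c$.

Put $\delta_K=\delta(t^K)$, and start (5) at $t^K$. By Lemma 2, within time $1/c$ the distance to $T^*$ either falls by $1$ or becomes smaller than $1$. In the second case it shrinks by a factor $e^2>4$ in a further time $2/c$. Theorem 1, applied from iteration $K$, yields

$$\delta_{2K}\le\max\{\delta_K-1,\ \delta_K/4\}+\chi M\gamma_K .$$

Let $K$ run over large powers of two, so that $\chi M\gamma_K\le1/2$. While $\delta_K\ge4/3$, each doubling lowers it by at least $1/2$. Once $\delta_K\le4/3$, this remains true, and

$$\frac{\delta_{2K}}{\gamma_{2K}}\le\frac12\,\frac{\delta_K}{\gamma_K}+2\chi M.$$

Thus $\delta_K=O(\gamma_K)$ along powers of two. For such $K$ and all $N\ge K$, Lemma 2 and Theorem 1 give

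$$\|t^N-t^K\|\le2\delta_K+\chi M\gamma_K=O(\gamma_K).$$

So the sequence converges to some $t^*\in T^*$. Taking $K\le N<2K$ gives $\|t^N-t^*\|=O(\gamma_N)$. The bound for $\Upsilon$ follows because $\Upsilon$ is Lipschitz on $\mathcal T$.

Finally, $S_{2N}-S_N\ge N\gamma_N/2$. For the iterations from $N$ to $2N$ we therefore have $b=O(1/N)$ and $\lambda=O(\gamma_N)$. Since $1/N=O(\gamma_N)$, the remaining claims follow from (4) and Lemma 3. □

For $\gamma_k=a/(k+1)$ with $a>6/c$, all errors are $O(1/N)$. In the Beckmann model the error in the potential is $O(1/N^2)$, and $a>12L$ is enough. The steps $\gamma_k=\ln(k+3)/(k+1)$ require no knowledge of $c$ and lose only logarithmic factors.

## 5. Exactness of the estimates and the adaptive choice of steps

**Theorem 4.** *Let $\gamma_k\equiv\gamma$. The following statements hold for any choice of shortest paths.*

*a) There are a five-edge Beckmann network with $\mu=1$ and a constant $c_1>0$ such that, for all $\gamma>0$ and $N\ge1$,*

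$$\Psi(\hat f^{0,N})-\Psi_*\ge c_1\Big(\alpha^2+\min\Big\{1,\frac1{\alpha N}\Big\}\Big)\ge c_1N^{-2/3},\qquad\alpha=\frac\gamma{1+\gamma}.$$

*b) For each $\mu\in(0,1]$ there are a five-edge mixed network and a constant $c_2>0$ such that, for $\gamma=4/(2j+1)$ with $j=2,3,\dots$,*

$$\liminf_{N\to\infty}\big(\Psi(\hat f^{0,N})-\Psi_*\big)\ge c_2\gamma^{1+\mu}.$$

*c) For each $n$ there is a stable dynamics network with $m\le10n$ and $\bar d=2n+2$ in which, for $\gamma=1$,*

$$\sup_k\|t^k-y(k)\|\ge2^{n-1}-1.$$

**Proof.** a) The network has two components, and their errors add.

The first component consists of two parallel edges with $\tau_1=3/2+f_1$ and $\tau_2=1+f_2$, and has unit demand. Here $f_1^*=1/4$, and the error is $(\hat f_1-1/4)^2$. The difference $x^k=t_1^k-t_2^k$ satisfies

$$(1+\gamma)x^{k+1}=x^k+2\gamma(f_1^k-1/4),\qquad x^0=1/2 .$$

By induction $x^k\ge-\alpha/2$. Indeed, if $f_1^k=0$, then $x^k\ge0$ and $x^{k+1}\ge-\alpha/2$. If $f_1^k=1$, then $x^{k+1}\ge\alpha$.

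Pair each $k<N$ having $f_1^k=1$ with $k+1$. These pairs are disjoint, and each has $x^k+x^{k+1}\ge\alpha/2$. Hence $\sum_{k=1}^Nx^k\ge\frac\alpha2(N\hat f_1-1)$. Summing the recurrence and using $x^N-x^0\ge-1$, we obtain

$$2\Big(\hat f_1-\frac14\Big)\ge\frac\alpha2\hat f_1-\frac1{\alpha N}.$$

If $\alpha^2N\ge16$, this gives $\hat f_1-1/4\ge\alpha/32$.

The second component has edges $ov$ and $vz$ with cost $1+f$, and an edge $oz$ with cost $3+f$. The demands are $3$ from $v$ to $z$ and $1$ from $o$ to $z$. In equilibrium the route $oz$ costs $4$, and the unused route $ovz$ costs $5$. In the method, the cost of $ovz$ starts at $2$ and grows by at most $5\alpha$ per iteration. So this route is chosen for all $k<1/(5\alpha)$. By (10), the error is at least $\min\{1,1/(5\alpha N)\}$. If $\alpha^2N<16$, this is also at least $\alpha^2/80$. The first inequality of a) follows. For the second, compare $\alpha$ with $N^{-1/3}$.

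b) Take unit demands from $o_1$ and $o_2$ to $z$. The edges $o_1v$, $o_2v$, $o_1z$ have capacity $2$ and free-flow times $1,1,3$; their costs never change. The edge $vz$ has capacity $3/2$ and free-flow time $1$. The Beckmann edge $g=o_2z$ has cost $3+f^{1/\mu}$. In equilibrium $t_{vz}=2$ and $f_g^*=0$.

The number $x^k=(t_{vz}^k-2)/\gamma$ starts at a negative odd multiple of $1/4$. While negative, it grows by $1/2$ per iteration. From the value $1/4$ it falls by $1/2$ or $3/2$. So eventually $x^k=1/4$ at least once in every four iterations. At such an iteration, either $f_g^k=1$ or $t_g^k\ge3+\gamma/4$. In both cases

$$(u_g^k)^{1/\mu}+\gamma u_g^k=t_g^k-3+\gamma f_g^k\ge\gamma/4,$$

so $u_g^k\ge\gamma^\mu/8$. By (4) and (9), the excess tends to zero and $\liminf_N\hat f_g^{0,N}\ge\gamma^\mu/32$. Now apply (10).

c) We combine a doubling chain, in the spirit of [16], with the classical perceptron argument. Take $n$ disjoint paths $R_1,\dots,R_n$, each consisting of two edges of capacity $2$. For every edge $e$ of $R_i$, add a new origin and a new destination with unit demand, and join them by two routes:

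- the *main* route passes through all of $R_{i-1}$, or is a single new edge if $i=1$;
- the *side* route passes through $e$.

This takes at most four new edges for each $e$. Give them capacity $2n+2$, so that their costs never change. Choose positive free-flow times so that each main route is longer than its side route by $\theta>0$. Add a demand of $2$ between the ends of $R_n$.

Put $q=t-\bar t$, and let $R_0=\emptyset$. All main routes are shortest exactly when

$$q_e\ge\theta+\sum_{e'\in R_{i-1}}q_{e'}\qquad(e\in R_i,\ i=1,\dots,n).\tag{16}$$

Let $f^\circ$ be the flow that uses no side routes. It saturates every $R_i$. Define $t(\kappa)$ by $q_e=(2^i-1)\kappa$ on $R_i$ and $q_e=0$ elsewhere. For $\kappa\ge\theta$ the pair $(f^\circ,t(\kappa))$ is an equilibrium. By Lemma 2 we can choose $\theta$ so small that $\|y(s)-\bar t\|\le1$ for all $s$.

Take $\kappa=\theta+M^2$. If $f^k$ uses a side route, then $\langle f^k-f^\circ,t^k-t(\kappa)\rangle\le-M^2$. Since the proximal map is nonexpansive,

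$$\|t^{k+1}-t(\kappa)\|^2\le\|t^k+f^k-t(\kappa)-f^\circ\|^2\le\|t^k-t(\kappa)\|^2-M^2 .$$

This cannot happen at every iteration, so (16) holds for some $t^k$. But $t^k-\bar t$ is an integer vector. Hence $q_e\ge1$ on $R_1$ and $q_e\ge2^{n-1}$ on $R_n$. □

We turn to the adaptive steps $\gamma_k=\varepsilon/\|f^k\|^2$. The key inequality $(*)$ of [1] was proved there, in the presence of Beckmann edges, only for constant steps. For the adaptive steps the primal conclusion survives when $\varepsilon$ is small, but the dual conclusion is false.

**Theorem 5.** *Let $\gamma_k=\varepsilon/\|f^k\|^2$.*

*a) For every feasible network with BPR costs there are $\varepsilon_\circ,C>0$ such that, for $\varepsilon\le\varepsilon_\circ$ and $N\ge C\varepsilon^{-2}$,*

$$\operatorname{exc}(\hat f^{0,N})\le\varepsilon,\qquad|\Psi(\hat f^{0,N})-\Psi_*|\le\varepsilon .$$

*b) For every integer $\ell>80$ and every $\mu\in(0,1]$ there is a Beckmann network with $\ell+1$ edges in which, for all sufficiently small $\varepsilon$,*

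$$\liminf_{N\to\infty}\big(\Upsilon(\hat t^{0,N})-\Upsilon_*\big)\ge\Big(\frac\ell{40}-1\Big)\varepsilon>\varepsilon .$$

*There is also a stable dynamics network with this property.*

**Proof.** a) We have $\max_wd_w\le\|f^k\|\le M$. Apply Theorem 2 with $\gamma=\varepsilon/\max_wd_w^2$ and $S_N\ge N\varepsilon/M^2$.

b) A unit demand chooses between a long route of $\ell$ edges and a single edge $g$. In the Beckmann version, the edges of the long route have cost $1+f^{1/\mu}$, and $g$ has cost $\ell(1+f^{1/\mu})$. In the stable dynamics version, they have free-flow time $1$ and capacity $1/2$, while $g$ has free-flow time $2\ell$ and capacity $1$.

In both versions each route carries $1/2$ in equilibrium. Let $x(t)$ be the cost of the long route minus $t_g$. By (8),

$$\Upsilon(t)-\Upsilon_*\ge F(t)+\langle f^*,t\rangle=|x(t)|/2.\tag{17}$$

The step is $\varepsilon/\ell$ when the long route is chosen, and $\varepsilon$ otherwise. Write $x^k=x(t^k)$ and $x^{k+1}=x^k+\gamma_kv_k$.

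Let $\varepsilon$ be small and $k$ large, and apply (9). In the Beckmann version all $u_e^k$ lie in $[0.4,0.6]$. In the stable dynamics version $t_g^k$ is constant. The edges of the long route have equal costs by symmetry, these costs are close to $2$, and so $u_e^k=1/2$ on them. In both versions

$$0.4(\ell+1)\le|v_k|\le0.6(\ell+1),$$

and $v_k>0$ exactly when the long route is chosen. Consequently $x^kv_k=-|x^k||v_k|$. Since $x^k$ increases only from nonpositive values, eventually $x^k\le0.6(\ell+1)\varepsilon/\ell\le\varepsilon$. Also, by (4), $\hat f_g^{0,N}\ge0.4-o(1)$.

Let $[\,\cdot\,]$ denote the average over $k<N$ with weights $\gamma_k/S_N$. The sequence $x^k$ is bounded. Summing the identity $(x^{k+1})^2-(x^k)^2=2\gamma_kx^kv_k+\gamma_k^2v_k^2$ gives

$$1.2(\ell+1)\big[|x^k|\big]\ge\big[\gamma_kv_k^2\big]-o(1)\ge0.4\cdot0.16\,(\ell+1)^2\varepsilon-o(1).$$

Thus $[|x^k|]\ge\ell\varepsilon/20-o(1)$. Since $x=2x_+-|x|$,

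$$x(\hat t^{0,N})=[x^k]\le2\varepsilon-\ell\varepsilon/20+o(1).$$

It remains to apply (17). □

## 6. Concluding remarks

**Remark 2.** Our rates describe a fixed network as $\varepsilon\to0$. They contradict neither the lower oracle bounds nor the experiments reported in [1]. The estimate (7) improves on the usual one only after about $\chi^2$ iterations, and Theorem 4c shows that $\chi$ cannot be replaced by a subexponential function of $m$. We have not closed the gap between $2^{\Omega(m)}$ and $2^{O(m\log m)}$.

**Remark 3.** The rate $O(N^{-2})$ in the Beckmann model concerns the true error of the potential. For the computable duality gap, Theorem 3 gives $O(1/N)$. In the examples of Theorem 5b, (11) shows that the stopping criterion $\Upsilon(\hat t^{0,N})+\Psi(\hat f^{0,N})\le\varepsilon$ fails for all large $N$, although the flows are already accurate.

**Remark 4.** In [1] the shortest-path trees of different origins are computed in parallel. By Theorem 1 the processors need not wait for one another. If each tree is at most $\Delta$ iterations old, then (9) holds with the same equilibrium $t^\infty$ and with $(\Delta+1)\gamma$ in place of $\gamma$. In particular, after the first iteration one may update a single origin at a time, in cyclic order.

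**Remark 5.** The argument of Section 3 is not tied to networks. Let

$$H(x)=\max_i\big(\langle g_i,x\rangle+b_i\big)+\sum_j\varphi_j(\langle a_j,x\rangle),$$

where both index sets are finite and the $\varphi_j:\mathbb R\to\mathbb R$ are convex. Suppose that locally Lipschitz curves with a common starting point satisfy $\dot y\in-\partial H(y)$ and $\dot x\in-\partial H(x+U(s))$, where $\|U(s)\|\le r$. Let $A$ consist of the nonzero vectors among $g_i-g_l$ and $\pm a_j$. The difference of a subgradient at $x+U$ and a subgradient at $y$ is a nonnegative combination of vectors $a\in A$ with $\langle a,x+U-y\rangle\ge0$. Lemma 1 then gives $\|x(s)-y(s)\|\le\chi(A)r$ for all $s$. Without the functions $\varphi_j$, this is the bounded sensitivity theorem of [9]. With them it covers, for example, the sum of a polyhedral function and any convex quadratic.
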